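\documentclass[letterpaper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks[1]
\numberwithin{equation}{section}
\setlist[enumerate]{label=\textup{(\roman*)},itemsep=2pt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}

\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathrm e}

\title{Counting Edge Colorings Deterministically near Vizing's Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For every $\eps>0$, every sufficiently large fixed $d$, and every integer
$q\geq(1+\eps)d$, we give a deterministic fully polynomial-time
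approximation scheme for the number of proper $q$-edge-colorings of a simple
graph of maximum degree at most $d$. The leading constant is optimal unless
$\mathrm P=\mathrm{NP}$. Earlier algorithms for this class of graphs need $3d$
colors if deterministic and $2d$ colors if randomized. The proof constructs a
zero-free interpolation from the Bethe approximation to the true count.
\end{abstract}

\section{Introduction}
\label{sec:intro}

By Vizing's theorem~\cite{Vizing}, the edges of a simple graph $H$ of maximum
degree $d$ can be properly colored with $d+1$ colors, and such a coloring can
be found efficiently. Algorithms that estimate the number $N_q(H)$ of proper
$q$-edge-colorings have needed about twice as many colors. They view an edge
coloring as a vertex coloring of the line graph, whose maximum degree
$\Delta$ can be $2d-2$. For example, Haqi~\cite{Haqi} proved that Glauber
dynamics on line graphs mixes rapidly when $q\geq\Delta+5$, which yields a
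randomized approximation scheme for $q\geq2d+3$.

There are real obstructions near $2d$. With fewer than $2d$ colors, Glauber
dynamics can be reducible. With fewer than $2d-1$ colors, a partial coloring
may have no extension, and weak spatial mixing fails even on trees;
see~\cite{CWZZ}. In models such as the hard-core gas, the failure of spatial
mixing on trees marks the onset of computational hardness. Chen, Wang, Zhang,
and Zhang~\cite{CWZZ} ask whether $q\approx2d$ is the threshold for sampling
edge colorings. We consider the counting form of their question.

\begin{question}
\label{q:threshold}
What is the infimum of the constants $c$ such that, for all large fixed $d$
and all $q\geq cd$, the number $N_q(H)$ can be approximated in polynomial time
on simple graphs of maximum degree at most $d$?
\end{question}

We show that every $c>1$ works, and that no randomness is needed. For
$q=d\geq3$ it is NP-complete to decide whether $N_q(H)>0$~\cite{Holyer,LG}, so
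the answer is $1$ unless $\mathrm P=\mathrm{NP}$.

\subsection{Results}

Let $H=(V,E)$ have $n$ vertices, $m$ edges, and degrees $d_v\leq q$. A
\emph{half-edge} is a pair $(v,e)$ with $v\in e\in E$. Let each vertex
independently choose a uniformly random injective map from its half-edges to
$[q]=\{1,\dots,q\}$, and call the result $\sigma$. Define the polynomial
\begin{equation}
 Z_H(t)=\E\prod_{e=uv\in E}
 \bigl(1-t+tq\,\one_{\{\sigma(u,e)=\sigma(v,e)\}}\bigr).
 \label{eq:polynomial}
\end{equation}
With $(q)_k=q(q-1)\cdots(q-k+1)$, we have
\begin{equation}
 Z_H(0)=1,\qquad Z_H(1)=\frac{N_q(H)}{N_q^{\mathrm B}(H)},
 \qquad\text{where}\quad
 N_q^{\mathrm B}(H)=q^{-m}\prod_{v\in V}(q)_{d_v}.
 \label{eq:endpoints}
\end{equation}
The quantity $N_q^{\mathrm B}(H)$ is the \emph{Bethe approximation}. It equals
$N_q(H)$ when $H$ is a forest.

\begin{theorem}[Main theorem]
\label{thm:main}
For every $0<\eps<1$ there are positive constants $q_0$, $\rho$, and $C_\eps$
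such that the following holds for all integers $q\geq q_0$ and all finite
simple graphs $H$ with $n\geq1$ vertices and maximum degree $d\leq(1-\eps)q$.
\begin{enumerate}
\item Given $H$, $q$, and $0<\xi<1/2$, a deterministic algorithm computes a
number $\widehat N$ with $\ee^{-\xi}\leq\widehat N/N_q(H)\leq\ee^{\xi}$ in time
\[
 (n/\xi)^{C_\eps\log(d+2)}\,(\log q)^{O(1)}.
\]
\item If $t\in\mathbb C$ is within distance $\rho$ of $[0,1]$, then
$Z_H(t)\neq0$, and every edge $e$ satisfies
\begin{equation}
 \left|\frac{Z_H(t)}{Z_{H-e}(t)}-1\right|\leq\frac{C_\eps}{q}.
 \label{eq:main-ratio}
\end{equation}
\end{enumerate}
\end{theorem}

For fixed $d$, part (i) is a fully polynomial-time approximation scheme
(FPTAS). For unbounded $d$ the running time is quasipolynomial. Since
$q\geq(1+\eps)d$ implies $d\leq(1-\eps/2)q$ when $\eps<1$, the theorem contains
the statement in the abstract. There is no assumption on girth, expansion, or
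the size of $d$ relative to $n$.

The proof also describes the uniform distribution $\mu_H$ on proper
$q$-edge-colorings. For a proper coloring $\tau$ of some of the edges, write
$\mu_H(\tau)$ for the probability of agreeing with $\tau$.

\begin{corollary}
\label{cor:local}
There are constants $C,\beta>1$, depending only on $\eps$, such that the
following holds for $q$ and $H$ as in Theorem~\ref{thm:main}.
\begin{enumerate}
\item If $H$ has girth at least $g$, then
$|\log N_q(H)-\log N_q^{\mathrm B}(H)|\leq C\beta^{-g}m/q$.
\item Let $\tau$ properly color a set $\Lambda$ of $k\geq1$ edges. For an
integer $r\geq0$, let $H_r$ be the subgraph induced by the vertices within
distance $r$ of an endpoint of an edge in $\Lambda$. Then
\[
 \mu_H(\tau)\leq(C/q)^k,\qquad
 |\mu_H(\tau)-\mu_{H_r}(\tau)|\leq(C/q)^k\beta^{-r}.
\]
\item For fixed $q$, the quantity $n^{-1}\log N_q(H)$ converges along every
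Benjamini--Schramm convergent sequence of such graphs.
\end{enumerate}
\end{corollary}

In (iii), convergence of the graphs means that, for each $r$, the law of the
radius-$r$ ball around a uniform vertex converges. Part (ii) is compatible
with the failure of weak spatial mixing. A specially chosen boundary coloring
can influence distant edges, but attaching more of the graph outside a large
ball has little effect at its center.

\subsection{Prior work}

Randomized algorithms for general $H$ come from Glauber dynamics on the line
graph. For large $d$, Abdolazimi, Liu, and Oveis Gharan~\cite{ALG} obtained
rapid mixing with $(10/3+\eps)d$ colors, and Wang, Zhang, and Zhang~\cite{WZZ}
with $(2+o(1))d$ colors. Haqi~\cite{Haqi} reached $2d+3$ through a Bochner
identity. That argument needs five available colors at each edge in every
configuration, and it does not address deterministic counting.
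Mizgerd~\cite{Mizgerd} has since proved rapid mixing for $q\geq\Delta+2$ on all
graphs, and reports an independent proof by Shi and Shao. For edge colorings
this gives $q\geq2d$, the limit for Glauber dynamics on general $H$.

The best deterministic bound we know for general $H$ of bounded degree is
$q\geq3d$, due to Chen, Wang, Zhang, and Zhang~\cite{CWZZ}. They prove coupling
independence and apply the counting algorithm of Chen, Feng, Guo, Zhang, and
Zou~\cite{CFGZZ}. The zero-free regions for the Potts model found by Liu,
Sinclair, and Srivastava~\cite{LSS} and by Bencs, Berrekkal, and
Regts~\cite{BBR} require roughly $2\Delta$ colors, hence roughly $4d$ here.
These arguments control conditional marginals under every pinning, which is
why they do not extend to our range.

We use several existing ideas. The passage from zero-freeness to an algorithm
is Barvinok's interpolation method~\cite{Barvinok}, with coefficients computed
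from connected subgraphs as in Patel and Regts~\cite{PR}. Regts~\cite{Regts}
used zero-free regions to obtain convergence along graph sequences. The
expansion of \eqref{eq:polynomial} in powers of $t$ is the loop series of
Chertkov and Chernyak~\cite{CC}, graded by the number of edges. Proving
nonvanishing by induction on ratios follows Dobrushin~\cite{Dobrushin}.
Kahn~\cite{Kahn} modeled color classes by monomer--dimer distributions in his
work on the chromatic index. Lemma~\ref{lem:ratios} below is a variant of known
estimates for those distributions~\cite{HL,KK,BGKNT}, and we include its proof.
The new ingredient is an upper bound for all pinned instances that is strong
enough to be proved by induction.

\subsection{Proof overview}

Pinning an edge amounts to deleting it and \emph{blocking} its color at both
endpoints. An instance with a set $B$ of blocks may have no coloring, so we
never divide by its partition function $Z_H(B)$. We prove only an upper bound
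$|Z_H(B)|\leq\Psi(H,B)$. The majorant $\Psi$ is the product of the unblocked
value $|Z_H|$, a prediction made by $q$ independent monomer--dimer models, and
an exponential allowance. A discrete Green function converts $B$ into a field
$h$, which measures the density of blocks near each vertex.

The bound is proved by induction, using three estimates.

First, the effect of an edge $uv$ is a second difference under the exchange of
two colors. Following Kempe chains shows that it cancels, up to $O(1/q)$,
unless the chains from both $u$ and $v$ reach blocks. The cost of deleting the
edge is therefore quadratic in the fields. With no blocks, this estimate is
\eqref{eq:main-ratio}. See Sections~\ref{sec:identities} and~\ref{sec:edges}.

Second, a block at a vertex where $h$ is small can be removed. A single color
then approximately obeys the monomer--dimer recursion, and the error in that
recursion contracts. This holds even if that one color is blocked at many
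nearby vertices. See Section~\ref{sec:blocks}.

Third, the monomer--dimer prediction, with an explicit correction, is an upper
bound for every instance up to a small loss per edge. This follows from an
elementary anticoncentration inequality; see Section~\ref{sec:comparison}. The
loss is affordable on a component whose number of blocks is comparable to its
number of edges.

The allowance in $\Psi$ stores a credit on each edge to pay for its deletion.
Section~\ref{sec:zeros} shows that if no block can be removed and no edge can
be deleted, then the third estimate applies to every component containing a
block. Section~\ref{sec:counting} derives the algorithm and
Corollary~\ref{cor:local}.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Blocked instances and conventions}

We may assume $\eps\leq1/10$. From now on, all graphs are finite and simple
and have maximum degree at most $(1-\eps)q$. Spanning subgraphs are identified
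with their edge sets. Put
\[
 \alpha=1+\frac\eps2,\qquad \delta=\frac{\eps^2}{20},\qquad \zeta=q^{-3/4}.
\]
The letter $C$ denotes a positive constant that depends only on $\eps$ and may
change between occurrences. The same applies to the constants in $O(\cdot)$.
Three further parameters, namely $K\geq1$, $0<\rho\leq\delta$, and $q_0$, are
chosen in this order in Section~\ref{sec:zeros}. No constant obtained before
that section depends on them. We always take $q$ sufficiently large in terms
of $\eps$. Until Section~\ref{sec:counting}, fix $t\in\mathbb C$ and
$s\in[0,1]$ with $|t-s|\leq\rho$.

A \emph{block} is a pair $(v,c)\in V\times[q]$, abbreviated $vc$. For a set $B$
of blocks, let $B_c=\{v:vc\in B\}$, and let $\ell_v$ be the number of blocks
at $v$. The instance $(H,B)$ is \emph{admissible} if
\[
 d_v+\ell_v\leq(1-\eps/2)q\qquad\text{for all }v.
\]
A vertex $v$ \emph{has room} if its inequality still holds with $\ell_v+1$ in
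place of $\ell_v$. After an edge is deleted from an admissible instance, both
of its endpoints have room. For admissible $(H,B)$, define
\begin{equation}
 Z_H(B)=Z_H(B;t)=\prod_{v}\frac{q^{\ell_v}}{(q)_{d_v+\ell_v}}
 \sum_\sigma\prod_{e=uv\in E}
 \bigl(1-t+tq\,\one_{\{\sigma(u,e)=\sigma(v,e)\}}\bigr).
 \label{eq:blocked}
\end{equation}
The sum is over colorings of the half-edges in which the colors at each vertex
are distinct and are not blocked there. We abbreviate $Z_H(\varnothing)$ to
$Z_H$; this is \eqref{eq:polynomial}. We write $B+vc$ and $B-vc$ for the
addition and removal of a block. By convention, a partition function in which
some block occurs twice is zero.

Expression \eqref{eq:blocked} is multiplicative over connected components.
Expanding each edge factor into its two summands, and summing out the
half-edges of those edges that receive $1-t$, gives
\begin{equation}
 Z_H(B;t)=\sum_{F\subseteq E}t^{|F|}(1-t)^{|E\setminus F|}Z_F(B;1).
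 \label{eq:percolation}
\end{equation}

\subsection{The fields of a set of blocks}

Let $A_H$ be the adjacency matrix of $H$. The row sums of $\alpha A_H/q$ are at
most $1-\eps/2$. Hence
\[
 \Gamma=\Bigl(I-\frac\alpha qA_H\Bigr)^{-1}
 =\sum_{j\geq0}\Bigl(\frac\alpha qA_H\Bigr)^j
\]
is symmetric and positive definite, has nonnegative entries, and has row sums
at most $2/\eps$. Since $H$ is simple, $A_H$ has entries in $\{0,1\}$, and so
\begin{equation}
 0\leq(\Gamma-I)_{uv}=\frac\alpha q(A_H\Gamma)_{uv}\leq\frac3{\eps q}
 \qquad\text{for all }u,v.
 \label{eq:green}
\end{equation}
For an instance $(H,B)$ and an edge $e=uv$, define
\begin{equation}
 h_c=\Gamma\one_{B_c},\qquad
 h=\frac1q\sum_ch_c=\frac{\Gamma\ell}q,\qquad
 x_e=\frac1q\sum_ch_c(u)h_c(v),\qquad
 Q=\frac{\ell^{\mathsf T}\Gamma\ell}q.
 \label{eq:fields}
\end{equation}
None of these quantities increases when an edge or a block is deleted. The
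fields $h_c$ and $h$ take values in $[0,2/\eps]$, so
$x_e\leq(2/\eps)\min\{h(u),h(v)\}$. They are superharmonic in the sense that
\begin{equation}
 \frac\alpha q\sum_{u\sim v}h_c(u)=h_c(v)-\one_{\{v\in B_c\}},
 \qquad
 \frac\alpha q\sum_{u\sim v}h(u)=h(v)-\frac{\ell_v}q.
 \label{eq:superharmonic}
\end{equation}
Since $\Gamma\geq I$ entrywise and $\Gamma^2\preceq(2/\eps)\Gamma$, we also have
\begin{equation}
 \frac1q\sum_v\ell_v^2\leq Q,\qquad
 \sum_{uv\in E}h(u)h(v)\leq\frac q2\sum_vh(v)^2\leq\frac Q\eps.
 \label{eq:energy}
\end{equation}

\begin{lemma}
\label{lem:domination}
Suppose that $h(v)\geq\theta>0$ at every vertex with a block. Then
$h_c\leq2h/(\eps\theta)$ for every color $c$. In particular,
$x_{uv}\leq2h(u)h(v)/(\eps\theta)$ for every edge $uv$.
\end{lemma}
\begin{proof}
The function $f=h_c-2h/(\eps\theta)$ is nonpositive on $B_c$. At other
vertices, \eqref{eq:superharmonic} gives
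$f(v)\leq(\alpha/q)\sum_{u\sim v}f(u)$. A positive maximum would therefore
satisfy $\max f\leq(1-\eps/2)\max f$, which is impossible.
\end{proof}

\subsection{Polynomial interpolation}

Let $U_\rho$ be the set of complex numbers at distance less than $\rho$ from
$[0,1]$. We use the following consequence of~\cite[Lemma~2.2.3]{Barvinok}.

\begin{lemma}[Barvinok]
\label{lem:barvinok}
For every $\rho>0$ there are $\beta>1$ and a real polynomial $\chi$ such that
$\chi(0)=0$, $\chi(1)=1$, and $\chi(z)\in U_\rho$ whenever $|z|\leq\beta$.
\end{lemma}

After a small perturbation, we may take $\chi$ to have rational coefficients.

\section{Exact identities for color exchanges}
\label{sec:identities}

For distinct colors $a,b$, write
\[
 \nabla^{ab}_vZ_H(B)=Z_H(B+va)-Z_H(B+vb).
\]
Second differences are defined by
$\nabla^{ab}_u\nabla^{ab}_vZ_H(B)
=\nabla^{ab}_uZ_H(B+va)-\nabla^{ab}_uZ_H(B+vb)$, which is symmetric in $u$
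and $v$. Identity \eqref{eq:kempe} below moves a difference one step along a
Kempe chain.

\begin{lemma}
\label{lem:identities}
Let $(H,B)$ be admissible. For every edge $e=uv$,
\begin{equation}
 Z_H(B)-Z_{H-e}(B)
 =\frac t{2q^2}\sum_{a\neq b}\nabla_u^{ab}\nabla_v^{ab}Z_{H-e}(B),
 \label{eq:edge-identity}
\end{equation}
where the sum is over ordered pairs. If $v$ has room and $va,vb\notin B$, then
\begin{equation}
 \nabla_v^{ab}Z_H(B)=-\frac tq\sum_{u\sim v}\nabla_u^{ab}Z_{H-uv}(B+va+vb).
 \label{eq:kempe}
\end{equation}
If $vc\in B$, then
\begin{equation}
 Z_H(B-vc)=\frac{q-d_v-\ell_v+1}qZ_H(B)
 +\frac1q\sum_{u\sim v}\bigl[(1-t)Z_{H-uv}(B)+tZ_{H-uv}(B+uc)\bigr].
 \label{eq:unblock}
\end{equation}
\end{lemma}
\begin{proof}
Suppose that $v$ has room. Adding a block at $v$ multiplies the prefactor in
\eqref{eq:blocked} by $q/(q-d_v-\ell_v)$. Each $\sigma$ remains valid for
exactly $q-d_v-\ell_v$ choices of the new block. Thus
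\begin{equation}
 \sum_aZ_H(B+va)=qZ_H(B).
 \label{eq:sum-rule}
\end{equation}
The terms of $Z_H(B)$ in which $e=uv$ has color $a$ at $u$ and color $c$ at $v$
add up to
\[
 q^{-2}\bigl(1-t+tq\,\one_{\{a=c\}}\bigr)Z_{H-e}(B+ua+vc).
\]
Summing over $a$ with \eqref{eq:sum-rule}, the terms with $\sigma(v,e)=c$ add
up to
\begin{equation}
 \frac1q\bigl[(1-t)Z_{H-e}(B+vc)+tZ_{H-e}(B+vc+uc)\bigr].
 \label{eq:half-edge}
\end{equation}
Summing over $c$ as well gives
\[
 Z_H(B)-Z_{H-e}(B)=\frac tq\sum_cZ_{H-e}(B+uc+vc)-tZ_{H-e}(B).
\]
The right side of \eqref{eq:edge-identity} expands to the same expression, by
two applications of \eqref{eq:sum-rule}.

For \eqref{eq:kempe}, the terms of $Z_H(B+va)$ that do not use $b$ at $v$
coincide with the terms of $Z_H(B+vb)$ that do not use $a$ at $v$. Put
$B'=B+va+vb$. By \eqref{eq:half-edge}, the other terms of $Z_H(B+va)$ add up to
\[
 \frac1q\sum_{u\sim v}\bigl[(1-t)Z_{H-uv}(B')+tZ_{H-uv}(B'+ub)\bigr].
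\]
Exchange $a$ and $b$ and subtract.

For \eqref{eq:unblock}, split $Z_H(B-vc)$ according to whether $c$ is unused at
$v$ or appears on a specified half-edge there. The first part is computed from
the ratio of prefactors above, and the others from \eqref{eq:half-edge}.
\end{proof}

\section{Comparison with independent matchings}
\label{sec:comparison}

\subsection{The reference model}

Given activities $s_e\in[0,1]$ on the edges, put
$w_v=1-q^{-1}\sum_{e\ni v}s_e\geq\eps$. For $S\subseteq V$, let
\[
 \Xi(S)=\sum_{M\text{ a matching of }H-S}\;\prod_{e\in M}\frac{s_e}q
 \prod_{v\notin S\cup V(M)}w_v.
\]
Set $R(S,v)=\Xi(S+v)/\Xi(S)$ if $v\notin S$, and $R(S,v)=0$ if $v\in S$.
Splitting according to the edge that covers $v$, if any, gives
\begin{equation}
 \frac1{R(S,v)}=w_v+\sum_{u\sim v}\frac{s_{uv}}qR(S+v,u)
 =1+\sum_{u\sim v}\frac{s_{uv}}q\bigl(R(S+v,u)-1\bigr)
 \qquad(v\notin S).
 \label{eq:recursion}
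\end{equation}
Our prediction for $Z_H(B)/Z_H$ is
\[
 \pi(B)=\prod_{c\in[q]}\frac{\Xi(B_c)}{\Xi(\varnothing)}.
\]
We write $R_H$ and $\pi_H$ when every edge of $H$ has activity $s$.

\begin{lemma}
\label{lem:ratios}
For any activities and any $S\subseteq V$:
\begin{enumerate}
\item $\eps\leq R(S,v)\leq1/\eps$ for $v\notin S$;
\item $|R(S\cup\{u\},v)-R(S,v)|\leq C/q$ for $u\neq v$;
\item $|R(S,v)-1|\leq C\bigl((\Gamma\one_S)(v)+1/q\bigr)$ for all $v$.
\end{enumerate}
\end{lemma}
\begin{proof}
Equation \eqref{eq:recursion} gives $R(S,v)\leq1/w_v\leq1/\eps$, and then
$1/R(S,v)\leq w_v+(1-w_v)/\eps\leq1/\eps$. This is (i).

For (ii), only $u,v\notin S$ needs proof. Fix $u$, and let $D$ be the maximum
of $|\log R(S+u,v)-\log R(S,v)|$ over such $S$ and $v$. Compare the two
instances of \eqref{eq:recursion}. Dropping the term indexed by $u$, if there
is one, changes the logarithm by at most $1/(\eps^2q)$. The logarithm of each
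remaining nonzero ratio changes by at most $D$. On the region where all
$r_z\leq\log(1/\eps)$, the function
$r\mapsto\log(w_v+q^{-1}\sum_zs_{vz}\ee^{r_z})$ has nonnegative partial
derivatives with sum at most $1-\eps^2$. Hence
$D\leq(1-\eps^2)D+1/(\eps^2q)$. Together with (i), this proves (ii).

For (iii), let $\psi(y)=y/(1-y)$, and define
\[
 \omega(y)=y\quad(y\geq0),\qquad
 \omega(y)=\psi(|y|/\alpha)\quad(-1\leq y<0).
\]
Then $|y|\leq\alpha\omega(y)$ and $\omega(-1)=2/\eps$. For $v\notin S$, put
$y_u=R(S+v,u)-1$ and $Y=q^{-1}\sum_{u\sim v}s_{uv}y_u$, so that
$y:=R(S,v)-1=-Y/(1+Y)$. We claim that
\begin{equation}
 \omega(y)\leq\frac\alpha q\sum_{u\sim v}\omega(y_u).
 \label{eq:contraction}
\end{equation}
If $Y\geq0$, then $\omega(y)\leq\psi(|y|)=Y\leq q^{-1}\sum_uy_u^+$. If $Y<0$,
then
\[
 \omega(y)=\psi(|Y|)\leq\psi\Bigl(\sum_{u\sim v}\frac\alpha q\cdot
 \frac{y_u^-}\alpha\Bigr)
 \leq\frac\alpha q\sum_{u\sim v}\psi\Bigl(\frac{y_u^-}\alpha\Bigr),
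\]
because $\psi$ is increasing and convex, $\psi(0)=0$, and $\alpha d_v/q\leq1$.
This proves \eqref{eq:contraction}.

We now show by downward induction on $|S|$ that
\[
 \omega(R(S,v)-1)\leq\frac2\eps(\Gamma\one_S)(v)+\frac{12}{\eps^3q}.
\]
This is immediate for $v\in S$. Otherwise, apply \eqref{eq:contraction} and the
bound for $S+v$. By \eqref{eq:green} and \eqref{eq:superharmonic}, the result
is at most
\[
 \frac2\eps\Bigl((\Gamma\one_S)(v)+\frac3{\eps q}\Bigr)
 +\Bigl(1-\frac\eps2\Bigr)\frac{12}{\eps^3q},
\]
which is the required bound.
\end{proof}

\begin{lemma}
\label{lem:variation}
Fix $B$, an edge $e=uv$, and the activities of all other edges. A superscript
$r\in[0,1]$ indicates that $s_e=r$. There is a real number $X$, independent of
$r$, with $|X|\leq C(x_e+1/q)$, such that
\[
 \log\frac{\pi^r(B)}{\pi^0(B)}=rX+O(1/q).
\]
Moreover, $q\log\bigl(\Xi^r(\varnothing)/\Xi^0(\varnothing)\bigr)=-r+O(1/q)$.
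\end{lemma}
\begin{proof}
Raising $s_e$ from $0$ to $r$ gives $e$ weight $r/q$ and lowers each of
$w_u,w_v$ by $r/q$. With $R=R^0$, it follows that
\begin{align*}
 \frac{\Xi^r(S)}{\Xi^0(S)}
 &=1-\frac rq\bigl(R(S,u)+R(S,v)\bigr)
   +\Bigl(\frac rq+\frac{r^2}{q^2}\Bigr)R(S,u)R(S\cup\{u\},v)\\
 &=1-\frac rq+\frac rq\bigl(R(S,u)-1\bigr)\bigl(R(S,v)-1\bigr)+O(q^{-2}).
\end{align*}
The second line uses Lemma~\ref{lem:ratios}(i) and (ii). By part (iii), the
product $(R(S,u)-1)(R(S,v)-1)$ is $O(q^{-2})$ for $S=\varnothing$, and is
$O(h_c(u)h_c(v)+1/q)$ for $S=B_c$. Take logarithms, sum over the colors, and
put
\[
 X=\frac1q\sum_c\bigl(R(B_c,u)-1\bigr)\bigl(R(B_c,v)-1\bigr).\qedhere
\]
\end{proof}

\subsection{An upper bound for arbitrary blocks}

\begin{lemma}
\label{lem:dense}
There is $K_0>0$, depending only on $\eps$, such that every admissible instance
satisfies
\[
 |Z_H(B)|\leq\pi_H(B)\exp\bigl(K_0Q+C(\rho+1/q)|E|\bigr).
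\]
\end{lemma}
\begin{proof}
We first bound one term of \eqref{eq:percolation}. Fix $F\subseteq E$, with
degrees $f_v$. Give activity one to the edges of $F$ and zero to the others,
so that $w_v=1-f_v/q$. Write $\pi^{(F)}$ for the resulting prediction.
Independently for each color $c$, draw a matching $M_c$ with probability
proportional to its weight in $\Xi(B_c)$. Let $P$ be the probability that every
edge of $F$ lies in exactly one $M_c$.

Fix $e=uv\in F$ and condition on all the sets $M_c\setminus\{e\}$. Suppose that
$j$ colors are then unblocked and uncovered at both $u$ and $v$. These colors
use $e$ independently, each with odds $\nu=1/(qw_uw_v)\leq1/(\eps^2q)$. Whatever
the value of $j$, the probability that exactly one does so is
\[
 \frac{j\nu}{(1+\nu)^j}\leq\frac\nu{\ee\log(1+\nu)}\leq\frac{1+\nu}\ee.
\]
The corresponding events for the other edges are determined by the
conditioning. Removing the events one at a time therefore gives
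$P\leq\exp(-|F|+C|F|/q)$. Lemma~\ref{lem:variation}, applied once per edge, also
gives $\Xi(\varnothing)^q\leq\exp(-|F|+C|F|/q)$.

Let $N$ count the proper edge colorings of $F$ that avoid $B$. By the
definitions,
\[
 P=\frac{Nq^{-|F|}\prod_vw_v^{q-f_v-\ell_v}}{\pi^{(F)}(B)\,\Xi(\varnothing)^q},
 \qquad
 Z_F(B;1)=Nq^{|F|}\prod_v\frac{q^{\ell_v}}{(q)_{f_v+\ell_v}}.
\]
Eliminating $N$ and using $2|F|=\sum_vf_v$, we obtain
\[
 Z_F(B;1)\leq\pi^{(F)}(B)\,\ee^{C|F|/q}\prod_v
 \left[\frac{\ee^{-f_v}q^{f_v}}{(q)_{f_v}w_v^{q-f_v}}\cdot
 \frac{(q-f_v)^{\ell_v}}{(q-f_v)_{\ell_v}}\right].
\]
The first fraction is at most one, since
\[
 \log\frac{q^f}{(q)_f}\leq-\int_0^f\log(1-z/q)\,dz=f+(q-f)\log(1-f/q).
\]
The second is at most $\exp(\ell_v^2/(\eps q))$, since
$q-f_v-\ell_v\geq\eps q/2$. By \eqref{eq:energy},
\begin{equation}
 0\leq Z_F(B;1)\leq\pi^{(F)}(B)\exp\bigl(Q/\eps+C|E|/q\bigr),
 \label{eq:boolean}
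\end{equation}
where $Q$ is computed in $H$.

It remains to sum over $F$. In the notation of Lemma~\ref{lem:variation},
\begin{align*}
 |t|\,\pi^1(B)+|1-t|\,\pi^0(B)
 &\leq\pi^s(B)\,\ee^{C/q}
 \bigl[(s+\rho)\ee^{(1-s)X}+(1-s+\rho)\ee^{-sX}\bigr]\\
 &\leq\pi^s(B)\exp\bigl(X^2/8+C(\rho+1/q)\bigr).
\end{align*}
Here we used $|X|\leq C$ and Hoeffding's inequality
$s\ee^{(1-s)X}+(1-s)\ee^{-sX}\leq\ee^{X^2/8}$. Since $x_e^2\leq Ch(u)h(v)$, we
have $X^2\leq C(h(u)h(v)+1/q)$, whatever the other activities are. We may
therefore sum out the edges one after another. With \eqref{eq:energy}, this
yields
\[
 \sum_{F\subseteq E}|t|^{|F|}|1-t|^{|E\setminus F|}\pi^{(F)}(B)
 \leq\pi_H(B)\exp\bigl(CQ+C(\rho+1/q)|E|\bigr).
\]
Combine this with \eqref{eq:percolation} and \eqref{eq:boolean}.
\end{proof}

\section{Deleting edges and removing blocks}
\label{sec:reductions}

\subsection{The majorant}

Given $K\geq1$, put $\kappa=(\eps\delta/(4K))^2$. The \emph{credit} of an edge
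$e=uv$ in $(H,B)$ is
\[
 \phi_e=K\min\{h(u)h(v),\kappa\}+q^{-1/2}\bigl(h(u)+h(v)\bigr).
\]
The cap $\kappa$ ensures that a new block creates little credit, however large
$K$ is. Define
\begin{equation}
 \Psi(H,B)=|Z_H|\,\pi_H(B)\exp\Bigl(\delta|B|+K_0Q+\sum_{e\in E}\phi_e\Bigr).
 \label{eq:majorant}
\end{equation}
This is multiplicative over components, and $\Psi(H,\varnothing)=|Z_H|$.

Call $H$ \emph{stable} if every spanning subgraph $F$, including $H$, satisfies
$Z_F\neq0$ and $|Z_F/Z_{F-e}-1|\leq\zeta$ for all $e\in F$. Call $H$
\emph{good} if it is stable and
\[
 |Z_F(B)|\leq\Psi(F,B)
\]
for every spanning subgraph $F$ and every $B$ for which $(F,B)$ is admissible.
We will show that every graph is good.

\begin{lemma}
\label{lem:majorant}
Let $H$ be stable. For a block $vc\notin B$ and an edge $e$,
\begin{align}
 \ee^\delta\leq\frac{\Psi(H,B+vc)}{R_H(B_c,v)\Psi(H,B)}
 &\leq\exp\bigl(2\delta+C(h(v)+\zeta)\bigr),
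 \label{eq:add}\\
 \frac{\Psi(H-e,B)}{\Psi(H,B)}&\leq\exp\bigl(C(x_e+\zeta)-\phi_e\bigr).
 \label{eq:delete}
\end{align}
In particular, either operation multiplies $\Psi$ by at most $C$.
\end{lemma}
\begin{proof}
Adding $vc$ multiplies $\pi_H(B)$ by $R_H(B_c,v)$ and increases $Q$ by
$2h(v)+\Gamma_{vv}/q$. No credit decreases. For \eqref{eq:add}, it remains to
show that the total credit increases by at most $\delta$.

The field $h$ increases by a function $f\geq0$ with $\sum_zf(z)\leq2/(\eps q)$.
The linear parts of the credits thus increase by at most
$2/(\eps\sqrt q)\leq\delta/2$ in total. For the capped parts, consider
$\tilde h=h+rf$ with $0\leq r\leq1$. For almost every $r$,
\[
 \frac{d}{dr}\sum_{uz\in E}\min\{\tilde h(u)\tilde h(z),\kappa\}
 =\sum_zf(z)\sum_{u\sim z}\tilde h(u)\,
 \one_{\{\tilde h(u)\tilde h(z)<\kappa\}}.
\]
The function $\tilde h$ is a convex combination of two fields. By
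\eqref{eq:superharmonic}, the inner sum is at most $q\tilde h(z)$. By the
indicator, it is also at most $q\kappa/\tilde h(z)$. It is therefore at most
$q\sqrt\kappa$. The capped parts increase by at most
$2K\sqrt\kappa/\eps=\delta/2$.

Deleting $e$ removes the credit $\phi_e$ and increases neither $Q$ nor any
other credit. Stability bounds $|Z_{H-e}/Z_H|$, and
Lemma~\ref{lem:variation} bounds $\pi_{H-e}(B)/\pi_H(B)$. This gives
\eqref{eq:delete}.
\end{proof}

\subsection{The effect of one edge}
\label{sec:edges}

\begin{lemma}
\label{lem:differences}
Let $H$ be good and $(H,B)$ admissible. Fix distinct colors $a,b$, and put
$g=h_a+h_b+h$. If $v$ has room, then
\begin{equation}
 |\nabla_v^{ab}Z_H(B)|\leq C\bigl(g(v)+1/q\bigr)\Psi(H,B).
 \label{eq:first}
\end{equation}
If $u\neq v$ both have room, then
\begin{equation}
 |\nabla_u^{ab}\nabla_v^{ab}Z_H(B)|\leq C\bigl(g(u)g(v)+1/q\bigr)\Psi(H,B).
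 \label{eq:second}
\end{equation}
\end{lemma}
\begin{proof}
We omit the superscript $ab$. Consider one step of \eqref{eq:kempe}, from a
vertex $z$ with room and $g(z)<1$ to a neighbor $z'$. The condition $g(z)<1$
implies $za,zb\notin B$. The new instance $(H-zz',B+za+zb)$ is admissible, and
$z'$ has room in it. By Lemmas~\ref{lem:majorant} and~\ref{lem:ratios}(iii),
\[
 |t|\,\frac{\Psi(H-zz',B+za+zb)}{\Psi(H,B)}
 \leq(1+\rho)\exp\bigl(4\delta+C(g(z)+\zeta)\bigr).
\]
Since $(1+\rho)\ee^{4\delta}\leq\ee^{5\delta}<\alpha$, there is $0<\eta<1$,
depending only on $\eps$, such that
\begin{equation}
 |t|\,\Psi(H-zz',B+za+zb)\leq\alpha\Psi(H,B)
 \qquad\text{whenever }g(z)<\eta.
 \label{eq:step}
\end{equation}
By \eqref{eq:green}, the function $g$ of the new instance is at most $g+C/q$ at
every vertex other than $z$.

\emph{First differences.} We prove the bound $(C_1g(v)+C_2/q)\Psi(H,B)$ by
induction on the number of edges. Goodness and Lemma~\ref{lem:majorant} give
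$|\nabla_vZ_H(B)|\leq C\Psi(H,B)$. This settles the case $g(v)\geq\eta$ once
$C_1$ is large. If $g(v)<\eta$, then \eqref{eq:kempe}, \eqref{eq:step}, the
induction hypothesis, and \eqref{eq:superharmonic} give
\[
 \frac{|\nabla_vZ_H(B)|}{\Psi(H,B)}
 \leq\frac\alpha q\sum_{u\sim v}\Bigl(C_1g(u)+\frac{CC_1+C_2}q\Bigr)
 \leq C_1g(v)+\Bigl(1-\frac\eps2\Bigr)\frac{CC_1+C_2}q.
\]
The induction closes if $C_2\geq2CC_1/\eps$. For an edgeless graph the sum is
empty, so the base case is included.

\emph{Second differences.} We prove the bound $(C_3g(u)g(v)+C_4/q)\Psi(H,B)$ in
the same way. Suppose that $g(u)\geq\eta$. Apply \eqref{eq:first} at $v$ to
$B+ua$ and to $B+ub$, omitting a term if it repeats a block. The added block
multiplies $\Psi$ by at most $C$ and raises $g(v)$ by at most $C/q$. We obtain
the bound $C(g(v)+1/q)\Psi(H,B)$, which suffices for large $C_3$ and $C_4$.

If $g(u)<\eta$, apply \eqref{eq:kempe} at $u$ to $B+va$ and to $B+vb$. With
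$B'=B+ua+ub$, this gives
\[
 \nabla_u\nabla_vZ_H(B)=-\frac tq\sum_{z\sim u}\nabla_z\nabla_vZ_{H-uz}(B').
\]
The induction hypothesis applies to each summand with $z\neq v$. The summand
with $z=v$, if present, equals $-2Z_{H-uv}(B'+va+vb)$. Unless it vanishes by
convention, this is an admissible instance, because $v$ had room and has lost
an edge. Its modulus is therefore at most $C\Psi(H,B)$. Using $g\leq C$ and
\eqref{eq:superharmonic}, we conclude that
\[
 \frac{|\nabla_u\nabla_vZ_H(B)|}{\Psi(H,B)}
 \leq C_3g(u)g(v)+\Bigl(1-\frac\eps2\Bigr)\frac{CC_3+C_4}q+\frac Cq.
\]
The induction closes when $C_4$ is large in terms of $C_3$ and $\eps$.
\end{proof}

\begin{corollary}
\label{cor:edge}
Suppose that all proper spanning subgraphs of $H$ are good. Then $H$ is stable.
For every admissible $(H,B)$ and every edge $e=uv$,
\begin{align}
 |Z_H(B)-Z_{H-e}(B)|&\leq C\bigl(x_e+h(u)h(v)+1/q\bigr)\Psi(H-e,B),
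 \label{eq:edge-sharp}\\
 |Z_H(B)-Z_{H-e}(B)|&\leq C\bigl(h(v)+1/q\bigr)\Psi(H,B).
 \label{eq:edge-weak}
\end{align}
Moreover, every admissible $(H,B)$ satisfies
\begin{equation}
 |Z_H(B)|\leq C\Psi(H,B).
 \label{eq:crude}
\end{equation}
\end{corollary}
\begin{proof}
Both endpoints of $e$ have room in $(H-e,B)$. Insert \eqref{eq:second} into
\eqref{eq:edge-identity}, and bound the fields of $H-e$ by those of $H$. Since
\[
 \frac1{q^2}\sum_{a,b}(h_a+h_b+h)(u)\,(h_a+h_b+h)(v)=2x_e+7h(u)h(v),
\]
this proves \eqref{eq:edge-sharp}. For $B=\varnothing$, it reads
\begin{equation}
 |Z_H-Z_{H-e}|\leq\frac Cq|Z_{H-e}|.
 \label{eq:ratio}
\end{equation}
As $C/q\leq\zeta<1$, the graph $H$ is stable. Now \eqref{eq:delete} applies and
gives \eqref{eq:edge-weak}. If $H$ has an edge $e$, then \eqref{eq:crude}
follows from \eqref{eq:edge-weak}, \eqref{eq:delete}, and the goodness of $H-e$.
If $H$ has no edges, then $Z_H=1$, so $H$ is stable, and \eqref{eq:crude}
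follows from Lemma~\ref{lem:dense}.
\end{proof}

\subsection{The effect of one block}
\label{sec:blocks}

\begin{lemma}
\label{lem:block}
There is $\theta>0$, depending only on $\eps$, for which the following holds
whenever $\rho,\zeta\leq\theta$. Suppose that all proper spanning subgraphs of
$H$ are good, that $(H,B)$ is admissible, and that $vc\in B$ satisfies
$h(v)<\theta$. Then
\[
 \bigl|Z_H(B)-R_H(B_c-v,v)\,Z_H(B-vc)\bigr|\leq(1-\ee^{-\delta})\Psi(H,B).
\]
\end{lemma}
\begin{proof}
Write $R=R_H(B_c-v,v)$ and $W=Z_H(B)-RZ_H(B-vc)$. We use the function
\[
 y=\rho+\zeta+\frac1q\sum_{a\neq c}h_a,
\]
which is unchanged when blocks of color $c$ are added. It satisfies
\[
 h+1/q\leq Cy,\qquad y\leq h+\rho+\zeta\leq C,\qquad
 \frac1q\sum_{u\sim v}y(u)\leq y(v).
\]
We will find $C_5>0$ and $0<\gamma<1$, depending only on $\eps$, such that
\begin{equation}
 |W|\leq C_5\,y(v)^\gamma\,\Psi(H,B),
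 \label{eq:holder}
\end{equation}
with no assumption on $h(v)$. The lemma then follows by choosing $\theta$ with
$C_5(3\theta)^\gamma\leq1-\ee^{-\delta}$.

We prove \eqref{eq:holder} by induction on the number of edges. By
\eqref{eq:crude} and the lower bound in \eqref{eq:add}, we always have
$|W|\leq C\Psi(H,B)$. At the cost of enlarging $C_5$, we may thus assume
$y(v)\leq\eta'$, where $\eta'\leq1$ is a small constant depending only on
$\eps$.

For $u\sim v$, put
\[
 R_u=R_{H-uv}(B_c,u),\qquad W_u=Z_{H-uv}(B+uc)-R_uZ_{H-uv}(B).
\]
Both vanish when $u\in B_c$. Otherwise, $W_u$ is the quantity $W$ for the block
$uc$ in the admissible instance $(H-uv,B+uc)$. Since $v\in B_c$, deleting $uv$
affects $\Xi(B_c)$ only by raising $w_u$ by $s/q$, and it does not affect
$\Xi(B_c+u)$. Hence $1/R_u=1/R_H(B_c,u)+s/q$ for $u\notin B_c$. In all cases,
\begin{equation}
 0\leq R_H(B_c,u)-R_u\leq C/q.
 \label{eq:ratio-shift}
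\end{equation}

Identity \eqref{eq:unblock} becomes
\[
 Z_H(B-vc)=\frac{q-d_v-\ell_v+1}qZ_H(B)
 +\frac1q\sum_{u\sim v}(1-t+tR_u)Z_{H-uv}(B)+\frac tq\sum_{u\sim v}W_u.
\]
By \eqref{eq:edge-weak}, replacing every $Z_{H-uv}(B)$ in the middle sum by
$Z_H(B)$ causes a total error of at most $Cy(v)\Psi(H,B)$. The coefficient of
$Z_H(B)$ is then
\[
 1-\frac{\ell_v-1}q+\frac tq\sum_{u\sim v}(R_u-1)=\frac1R+O(y(v)).
\]
Here we used \eqref{eq:recursion}, \eqref{eq:ratio-shift},
$\ell_v/q\leq h(v)$, and $|t-s|\leq\rho$. Multiplying by $R$ and using
\eqref{eq:crude}, we get
\[
 |W|\leq\frac{R|t|}q\sum_{u\sim v}|W_u|+Cy(v)\Psi(H,B).
\]
The function $y$ of $(H-uv,B+uc)$ is at most that of $(H,B)$. The induction
hypothesis therefore gives
\begin{equation}
 \frac{|W|}{\Psi(H,B)}\leq C_5\sum_up_u\,y(u)^\gamma+Cy(v),
 \qquad
 p_u=\frac{R|t|}q\cdot\frac{\Psi(H-uv,B+uc)}{\Psi(H,B)},
 \label{eq:error-recursion}
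\end{equation}
where $u$ ranges over the neighbors of $v$ outside $B_c$.

By Lemma~\ref{lem:majorant}, the bound $x_{uv}\leq Ch(u)$, and
\eqref{eq:ratio-shift},
\[
 p_u\leq\frac{R(s+\rho)}q\,R_u\,\ee^{2\delta+Cy(u)}
 \leq\ee^{2\delta}\,\frac{sR\,R_H(B_c,u)}q+\frac{Cy(u)}q.
\]
In particular, $p_u\leq C_6/q$ for some $C_6$ depending only on $\eps$. By
\eqref{eq:recursion} and $Rw_v\geq\eps^2$,
\[
 \sum_up_u\leq\ee^{2\delta}(1-Rw_v)+Cy(v)\leq1-\frac{\eps^2}2,
\]
provided that $\eta'$ is small enough. H\"older's inequality now gives
\[
 \sum_up_u\,y(u)^\gamma
 \leq\Bigl(\sum_up_u\Bigr)^{1-\gamma}\Bigl(\sum_up_u\,y(u)\Bigr)^\gamma
 \leq\Bigl(1-\frac{\eps^2}2\Bigr)^{1-\gamma}C_6^\gamma\,y(v)^\gamma.
\]
Choose $\gamma$ so small that the last expression is at most
$(1-\eps^2/4)y(v)^\gamma$. Since $y(v)\leq y(v)^\gamma$, inequality
\eqref{eq:error-recursion} yields \eqref{eq:holder} once $C_5\geq4C/\eps^2$.
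\end{proof}

\section{Zero-freeness}
\label{sec:zeros}

\begin{theorem}
\label{thm:good}
The parameters $K$, $\rho$, and $q_0$ can be chosen, depending only on $\eps$,
so that for $q\geq q_0$ every simple graph of maximum degree at most
$(1-\eps)q$ is good.
\end{theorem}
\begin{proof}
We use induction on the number of edges. Suppose that all proper spanning
subgraphs of $H$ are good. Then $H$ is stable by Corollary~\ref{cor:edge}. We
prove $|Z_H(B)|\leq\Psi(H,B)$ for admissible $(H,B)$ by a second induction, on
$|B|$. Equality holds for $B=\varnothing$. Take $\theta$ from
Lemma~\ref{lem:block}, and require $\rho,\zeta\leq\theta$.

\emph{Case 1: some block $vc\in B$ has $h(v)<\theta$.} By
Lemma~\ref{lem:block}, the second induction hypothesis, and the lower bound in
\eqref{eq:add},
\[
 |Z_H(B)|\leq R_H(B_c-v,v)\Psi(H,B-vc)+(1-\ee^{-\delta})\Psi(H,B)
 \leq\Psi(H,B).
\]

In the remaining cases, $h\geq\theta$ at every vertex with a block.
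Lemma~\ref{lem:domination} gives $x_e\leq Ch(u)h(v)$ for every edge $e=uv$.
Combining the goodness of $H-e$ with \eqref{eq:edge-sharp} and
\eqref{eq:delete}, we obtain
\begin{equation}
 |Z_H(B)|\leq\Psi(H,B)\exp\bigl(C_7(h(u)h(v)+\zeta)-\phi_e\bigr),
 \label{eq:cut}
\end{equation}
where $C_7\geq1$ depends only on $\eps$ and not on $K$. Choose $K=C_7$, which
also fixes $\kappa$. Put $\lambda=\min\{\theta,\eps\kappa/2\}$, and call a vertex
\emph{heavy} if $h\geq\lambda$ there. Every vertex with a block is heavy.

\emph{Case 2: some edge $e=uv$ has a heavy endpoint and satisfies
$h(u)h(v)\leq\kappa$.} Then $\phi_e\geq Kh(u)h(v)+\lambda q^{-1/2}$. The
exponent in \eqref{eq:cut} is at most $Kq^{-3/4}-\lambda q^{-1/2}$, which is
nonpositive once $q_0\geq(K/\lambda)^4$.

\emph{Case 3: every edge $uv$ with a heavy endpoint satisfies
$h(u)h(v)>\kappa$.} Since $h\leq2/\eps$, both endpoints of such an edge are
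heavy. Let $T$ be a component of $H$, and let $B_T$ be the set of its blocks.
If $B_T$ is empty, then $|Z_T(B_T)|=\Psi(T,B_T)$. Otherwise, all vertices of $T$
are heavy, and so
\[
 \lambda|V(T)|\leq\sum_{v\in V(T)}h(v)\leq\frac{2|B_T|}{\eps q},
 \qquad\text{whence}\qquad
 |E(T)|\leq\frac{q|V(T)|}2\leq\frac{|B_T|}{\eps\lambda}.
\]
Stability gives $|Z_T|\geq(1-\zeta)^{|E(T)|}$. By Lemma~\ref{lem:dense} and
\eqref{eq:majorant},
\[
 \frac{|Z_T(B_T)|}{\Psi(T,B_T)}
 \leq\exp\bigl(C(\rho+\zeta)|E(T)|-\delta|B_T|\bigr)
 \leq\exp\Bigl(\Bigl(\frac{C(\rho+\zeta)}{\eps\lambda}-\delta\Bigr)|B_T|\Bigr).
\]
Choose $\rho$ small enough and $q_0$ large enough that this is at most one.
Multiplying over the components completes both inductions.
\end{proof}

The parameters do not depend on $t$ or $s$. Theorem~\ref{thm:good} and
\eqref{eq:ratio} therefore prove Theorem~\ref{thm:main}(ii).

\section{Counting and locality}
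\label{sec:counting}

We now let $t$ vary, and take $\beta$ and $\chi$ from
Lemma~\ref{lem:barvinok}. Add the edges of $H$ one at a time and sum the
principal logarithms of the ratios in \eqref{eq:main-ratio}. This defines a
holomorphic logarithm of $Z_H$ on $U_\rho$ with
\begin{equation}
 \log Z_H(0)=0,\qquad |\log Z_H(t)|\leq Cm/q\leq Cn.
 \label{eq:log-bound}
\end{equation}
It is useful to allow a separate variable $t_e$ for each edge in
\eqref{eq:blocked}. As in \eqref{eq:percolation}, setting $t_e=0$ has the same
effect as deleting $e$.

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(i)}]
Write $\log Z_H(\chi(z))=\sum_{j\geq1}a_jz^j$. Cauchy's estimate and
\eqref{eq:log-bound} give $|a_j|\leq Cn\beta^{-j}$, so
\begin{equation}
 \Bigl|\log Z_H(1)-\sum_{j=1}^ka_j\Bigr|\leq Cn\beta^{-k}.
 \label{eq:truncation}
\end{equation}
This is at most $\xi/2$ for some $k=O(\log(n/\xi))$. Since $\chi(0)=0$, the
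numbers $a_1,\dots,a_k$ are linear combinations of the first $k$ Taylor
coefficients of $\log Z_H(t)$ at zero. In view of \eqref{eq:endpoints}, it
suffices to compute those coefficients and then exponentiate with relative
error at most $\xi/4$.

For $F\subseteq E$, define the power series
\[
 L_F(t)=\sum_{F'\subseteq F}(-1)^{|F\setminus F'|}\log Z_{F'}(t),
 \qquad\text{so that}\qquad
 \log Z_H(t)=\sum_{F\subseteq E}L_F(t).
\]
If $F$ is the union of two nonempty vertex-disjoint edge sets, then $L_F=0$ by
multiplicativity. The multivariate version of $L_F$ vanishes whenever $t_e=0$
for some $e\in F$. Hence $L_F(t)$ is divisible by $t^{|F|}$. Only connected sets
of at most $k$ edges contribute to the coefficients we need.

There are at most $m(d+2)^{O(k)}$ such sets. They can be listed by following
all walks of length at most $2k$ in the line graph. For a set $F'$ of at most
$k$ edges, $N_q(F')$ can be computed in time $2^{O(k)}(\log q)^{O(1)}$: count
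its partitions into $j$ nonempty matchings by dynamic programming over subsets,
multiply by $(q)_j$, and sum over $j$. Equations \eqref{eq:endpoints} and
\eqref{eq:percolation} then give the polynomials $Z_{F'}(t)$ for all
$F'\subseteq F$. Exact rational arithmetic gives $L_F$ modulo $t^{k+1}$ within
a time bound of the same form. The total time is
$n^{O(1)}(d+2)^{O(k)}(\log q)^{O(1)}$, as claimed.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:local}]
If $f$ is holomorphic on $U_\rho$ and vanishes to order at least $r$ at zero,
then the Schwarz lemma applied to $f\circ\chi$ gives
\begin{equation}
 |f(1)|\leq\beta^{-r}\sup_{U_\rho}|f|.
 \label{eq:schwarz}
\end{equation}

For (i), averaging over the half-edge at a leaf removes the corresponding
factor from \eqref{eq:polynomial}. Thus $Z_F\equiv1$ and $L_F=0$ for every
forest $F$. Every set of fewer than $g$ edges is a forest, so $\log Z_H$
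vanishes to order at least $g$. Apply \eqref{eq:log-bound} and
\eqref{eq:schwarz}.

For (ii), let $B$ block the color $\tau(e)$ at both endpoints of each
$e\in\Lambda$. Then $(H-\Lambda,B)$ is admissible and $|B|=2k$. Put
\[
 f_H(t)=\frac{Z_{H-\Lambda}(B;t)}{Z_H(t)}.
\]
By \eqref{eq:blocked}, $\mu_H(\tau)=q^{-k}f_H(1)$. Theorem~\ref{thm:good} and
Lemma~\ref{lem:majorant} give $|f_H|\leq C^k$ on $U_\rho$, which proves the first
inequality.

Next, consider a monomial in the multivariate Taylor series of $f_H$, and let
$F$ be the set of edges occurring in it. Its coefficient is unchanged when all
other variables are set to zero, which turns $f_H$ into
$Z_{F\setminus\Lambda}(B)/Z_F$. Every component of $F\cup\Lambda$ containing no
edge of $\Lambda$ cancels from this ratio. The coefficient therefore depends
only on $F$, $\Lambda$, $\tau$, and the exponents, and it vanishes unless every
edge of $F$ is connected to $\Lambda$ within $F\cup\Lambda$. It follows that
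$f_H$ and $f_{H_r}$ have the same Taylor coefficients through degree $r$. Apply
\eqref{eq:schwarz} to their difference.

For (iii), fix $q$ and $k$. The sum $\sum_{j\leq k}a_j$ in
\eqref{eq:truncation} is a fixed linear combination of the numbers of copies in
$H$ of connected graphs with at most $k$ edges. Divided by $n$, it converges
along any Benjamini--Schramm convergent sequence, as does
$n^{-1}\log N_q^{\mathrm B}(H)$. The remaining error in $n^{-1}\log N_q(H)$ is
at most $C\beta^{-k}$, uniformly in $H$. Let $k$ tend to infinity.
\end{proof}

\section{Limitations and further questions}
\label{sec:questions}

We have not optimized $q_0$ as a function of $\eps$, and the argument does not
reach a constant number of extra colors. Whether simple graphs admit an FPTAS
at $q=d+1$ is left open. Some restriction on parallel edges is necessary, since
a multigraph can require $\lfloor3d/2\rfloor$ colors.

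The exponent in the running time grows as $\log d$. Yin and Zhang~\cite{YZ} give
deterministic algorithms beyond bounded degree for several spin systems, and it
would be interesting to remove the degree dependence here as well.

Finally, our estimates use the symmetry of a common palette and do not cover
arbitrary lists. The class of instances we count is therefore not closed under
pinning. The usual reduction from sampling to counting does not apply to it
directly, and we do not claim a sampling algorithm.

\end{document}
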